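# Execution Harness Without an Exact Agent Model: Sharp Bounds for Least-Intrusive Supervision of History-Dependent Proposers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Zhu characterized the least-intrusive safe supervisor of a large language model (LLM) agent whose proposals follow a known distribution that depends only on the marking of a bounded Petri net. We extend their theorem to agents that choose each proposal distribution from a known set, using the whole history and the current decision of the supervisor. We keep their support conditions and their known environment. Let a refusal cost $1$ and an admission cost $c\in(0,1]$, and let odds vary by at most a factor $\kappa$ within each set. A threshold supervisor then costs at most $\kappa^r(1+(\kappa-1)/c)$ times as much as the best supervisor that knows the agent. Here, $r$ is the largest number of distinct markings on one run at which the agent races the environment. No supervisor guarantees a smaller factor on all such nets, even with memory and randomization. We also find the exact worst-case factor of the supervisor of Gu and Zhu under an odds error $\lambda$, which is finite if and only if $\lambda(1-c)<1$. Finally, for nets without races and fixed $c\in(0,1)$, we give a supervisor that does not know $\lambda$, is $(1+\varepsilon)$-optimal for an exact model, and has factor $O(\varepsilon^{-(1-c)/c}\lambda^2)$ otherwise. This order is optimal for $\varepsilon<1/8$ and $\lambda\ge\ln(1/\varepsilon)$.

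## I. Introduction

An LLM agent acts through tool calls, which an execution harness may admit or refuse. Consider a release agent that must test a patch and obtain an approval before it deploys. If it asks to deploy too early, the harness refuses, and the agent pays for another inference call. The refusal also enters its context, together with tool results and any injected text. Its next proposal therefore depends on the history of the run, and the designer of the harness knows its distribution only approximately.

Gu and Zhu [1] model the harness as a Petri net with a supervisor, and measure intrusiveness by the expected cost of refusals and admissions. Their main theorem identifies the maximally permissive least-intrusive supervisor as a threshold rule on the optimal cost-to-go. It needs a proposal distribution that is known exactly, depends only on the marking, and does not react to the set of admitted calls. They leave open the cost of an inaccurate model and the treatment of history dependence.

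We answer both questions for deviations that change odds by a bounded factor, under the support conditions and the known environment of [1]. Our benchmark is an *informed* supervisor, which knows the true agent and has unlimited memory. A refusal costs $1$, and an admission costs $c$. The *race depth* $r$ is the largest number of distinct markings on one run at which both the agent and the environment may move. The paper makes three contributions.

First, as the main result, we prove a **threshold theorem for history-dependent proposers with a sharp guarantee**. Suppose that the agent draws from known sets within which odds vary by at most $\kappa$. A threshold rule is then the maximally permissive minimax supervisor. For $c>0$ and every such agent, its cost is at most
$$\kappa^r\Big(1+\frac{\kappa-1}{c}\Big)$$
times the informed optimum, however many markings the net has. No supervisor improves this constant. We also give a sharp refinement that counts only harmful races, and the sharp constant for $c=0$. The case $\kappa=1$ is the theorem of [1].

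Second, we determine the **exact cost of trusting an inaccurate model**. If $c>0$ and odds are wrong by at most $\lambda$, the worst-case factor of the supervisor of [1] is $\lambda^{2r+1}(c+\lambda-1)/(1-\lambda(1-c))$ when $\lambda(1-c)<1$, and infinite otherwise. For $c=1/2$, $\lambda=2$ and $r=0$, that supervisor can thus be arbitrarily bad, while ours has factor $7$.

Third, for $r=0$ and $0<c<1$, we treat an **error of unknown size**. A supervisor that stores one number loses a factor $1+\varepsilon$ on an exact model and $O(\varepsilon^{-(1-c)/c}\lambda^2)$ for every $\lambda$. A lower bound matches this order for $\varepsilon<1/8$ and $\lambda\ge\ln(1/\varepsilon)$.

Section II discusses earlier work, and Section III recalls the model. Section IV proves the main result. Section V studies supervisors built from one model, Section VI returns to the release agent, and Section VII concludes.

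## II. Related Work

**Supervisory control and threshold rules.** The closest work is [1], which refines the maximally permissive supervisor of Ramadge and Wonham [2]. It shows that a wrong proposer model does not affect safety, but gives no bound on the extra cost. Rules that compare or rank successor values also appear in language-measure control [3], anypath routing [4] and decision processes with stochastic action sets [5]. The sensitivity of such routing rules to estimation errors is studied in [6].

**Robust control and model error.** Minimax dynamic programming with one uncertainty set per state is classical [7]–[9]. Recently, Farhi [10] proved that robust policies for stochastic action sets keep their ranking form against history-dependent adversaries, in a model with positive costs and an action that abandons the task. Theorem 1 below is the counterpart of these results for the loop of [1], and its method is standard. Our contribution lies in Theorems 2–5, which compare the achieved cost with the informed optimum.

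General relative-error bounds for Markov chains and stochastic games raise the error factor to a power proportional to the number of states [11]–[13]. Lemma 3 is a bound of this kind and uses the known device of perturbing one row at a time (see, e.g., [14]). We show that, for $c>0$, the option to refuse removes all markings except harmful races from the exponent. Scaling a value function to obtain a Bellman inequality is familiar from relaxed dynamic programming [15]. The tradeoff in Theorem 5 is of the consistency–robustness type studied for algorithms with predictions [16], [17].

## III. Preliminaries

Consider a bounded Petri net with initial marking $M_0$, controllable transitions $T_c$ and uncontrollable transitions $T_u$. Firing $t$ at $M$ yields $M_t$. Let $\mathcal F$ be the set of terminal markings. Let $K$ be the greatest set of reachable, non-forbidden markings that is closed under uncontrollable firing and from each of whose markings $\mathcal F$ can be reached inside $K$. We assume $M_0\in K$.

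Write $A(M)$ for the enabled $t\in T_c$ with $M_t\in K$. A safe nonblocking supervisor admits only such controllable transitions [1]. Accordingly, a *supervisor* $S$ chooses in each round a *pattern* $\gamma\subseteq A(M)$, possibly using the history and randomization. It is safe for every sequence of proposals. A *state-feedback* supervisor uses a fixed pattern $\gamma_S(M)$. It is *proper* if its closed loop can reach $\mathcal F$ from every marking of $K$.

A round of the *replanning closed loop* at $M\in K\setminus\mathcal F$ has two cases.

- With probability $\mu(M)$, the environment fires an uncontrollable $t\sim\rho(\cdot\mid M)$ at no cost.
- Otherwise, the agent makes a *call* and draws a proposal $u\in T_c\cup\{\perp\}$ from a distribution $p$, where $\perp$ is an invalid proposal. If $u\in\gamma$, it fires at cost $c\in[0,1]$. If not, it is refused at cost $1$ and the marking stays the same.

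A run ends on reaching $\mathcal F$, with a terminal cost $g\ge0$. The expected cost is taken to be infinite if the run fails to end with positive probability. A *stationary proposer* $\pi$ always uses $p=\pi(\cdot\mid M)$.

**Assumption B** [1]. The following hold at every $M\in K\setminus\mathcal F$.

- **B1:** every proposal distribution allowed at $M$ is positive on $A(M)$.
- **B2:** $\rho(\cdot\mid M)$ is positive on the enabled uncontrollable transitions.
- **B3:** $\mu(M)>0$ exactly when such a transition exists, and $\mu(M)<1$ if $A(M)\neq\emptyset$.

For $V\colon K\to\mathbb R$, the *drift* $D_V(M,\gamma,p)$ is the expected cost of one round plus the expected change of $V$. The *threshold supervisor* $S_V$ uses the pattern
$$\gamma_V(M)=\{t\in A(M)\mid V(M_t)\le V(M)+1-c\}.\tag{1}$$
This pattern minimizes the drift for all $p$ at once. The minimum is
$$D_V(M,p)=\mu\big(\mathbb E_\rho[V]-V(M)\big)+(1-\mu)\sum_u p(u)\,\delta_V(u),\tag{2}$$
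where $\mu=\mu(M)$ and $\mathbb E_\rho[V]=\sum_t\rho(t\mid M)V(M_t)$. Here, $\delta_V(u)=\min\{1,\,c+V(M_u)-V(M)\}$ for $u\in A(M)$, and $\delta_V(u)=1$ otherwise. In this notation, the main theorem of [1] reads as follows.

**Proposition 1** ([1, Theorem 2] and its proof). *Let $\pi$ be stationary and let Assumption B hold. The equations $D_V(M,\pi(\cdot\mid M))=0$ on $K\setminus\mathcal F$, with $V=g$ on $\mathcal F$, have a unique real solution $V$. The supervisor $S_V$ is proper and has cost $V$. Every state-feedback $S$ with cost $V(M_0)$ from $M_0$ satisfies $\gamma_S(M)\subseteq\gamma_V(M)$ at each nonterminal marking that it reaches.*

## IV. The Closed Loop with a History-Dependent Proposer

This section defines the enlarged plant and extends the threshold rule to it. We then bound the cost of this rule and show that the bound is sharp.

### A. The plant

For distributions $p$ and $p'$, let $\operatorname{odds}(p,p')$ be the least $k\ge1$ such that $\alpha p\le p'\le k\alpha p$ for some $\alpha>0$, or $\infty$ if there is none. Thus, the changes of the log-probabilities lie in an interval of length $\ln k$. This quantity is symmetric and submultiplicative. Summing over the proposals gives
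$$\alpha\le1\le k\alpha,\qquad\text{and hence}\qquad p'\ge p/k.\tag{3}$$

**Definition 1.** A *family* $\mathcal P$ assigns a nonempty compact set $\mathcal P(M)$ of proposal distributions to each $M\in K\setminus\mathcal F$. It has *spread at most $\kappa$* if $\operatorname{odds}(p,p')\le\kappa$ whenever $p,p'\in\mathcal P(M)$. A *proposer* $\sigma$ chooses $p\in\mathcal P(M)$ in each round, using the history, private randomness and the current pattern.

Let $J_S^\sigma(M)$ be the expected cost from $M$. The *informed optimum* is $J^\sigma_{\min}=\inf_S J_S^\sigma$, where $S$ ranges over all supervisors. Inequalities between such functions are meant on all of $K$. We compare costs by the following standard lemma.

**Lemma 1.** *Let Assumption B hold, and fix $S$ and $\sigma$.*

*(i) If $V\le g$ on $\mathcal F$ and the drift is nonnegative in every round, then $J_S^\sigma\ge V$.*

*(ii) If $V\ge g$ on $\mathcal F$, the drift is nonpositive in every round, and either $S$ is proper or $c>0$, then $J_S^\sigma\le V$.*

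*Proof.* Let $\Sigma_k$ be the cost of the first $k$ rounds and $X_k$ the marking after them, both frozen when the run ends. Then $\mathbb E[\Sigma_k+V(X_k)]$ is nondecreasing in (i) and nonincreasing in (ii). If the run ends almost surely, both claims follow by monotone and bounded convergence. Otherwise, (i) is trivial, so it remains to prove termination in (ii).

Let $S$ be proper. By Assumption B and compactness, every closed-loop step has conditional probability bounded away from zero. The same then holds for reaching $\mathcal F$ within $|K|$ rounds, after any history. Hence the run ends almost surely.

Let $c>0$. Since $\mathbb E[\Sigma_k]$ is bounded, there are almost surely finitely many calls. From any marking, follow a shortest path to $\mathcal F$ inside $K$ up to its first controllable step. By B2 and B3, the run ends or makes a call within $|K|$ rounds with probability bounded away from zero. An infinite run thus almost surely makes infinitely many calls, so infinite runs have probability zero. ∎

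The proof also applies when $V$ is a bounded function of the marking and the memory of $S$. By (i), the solution in Proposition 1 equals $J^\pi_{\min}$.

### B. Threshold synthesis

We consider the two systems
$$\max_{p\in\mathcal P(M)}D_U(M,p)=0,\qquad\min_{p\in\mathcal P(M)}D_L(M,p)=0\tag{4}$$
on $K\setminus\mathcal F$, with $U=L=g$ on $\mathcal F$.

**Lemma 2.** *Under Assumption B, both systems in Eq. (4) have solutions. Moreover, for every proper $S$ there is a stationary proposer $\pi^S$ in $\mathcal P$ with $J_S^\sigma\le J_S^{\pi^S}$ for all $\sigma$.*

*Proof.* For proper $S$, the cost $J_S^\pi$ solves a nonsingular linear system and is continuous in $\pi$. By Proposition 1, $J^\pi_{\min}$ is a minimum of finitely many such functions. The stationary proposers in $\mathcal P$ form a compact set.

Let $\pi$ maximize $\sum_MJ^\pi_{\min}(M)$, put $V=J^\pi_{\min}$, and let $\pi'(\cdot\mid M)$ maximize $D_V(M,\cdot)$ at every $M$. These maxima are nonnegative, so $J^{\pi'}_{\min}\ge V$ by Lemma 1(i). The choice of $\pi$ forces equality. By Proposition 1, all the maxima are then zero.

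For the second system, minimize in both places. Since $S_V$ is proper, Lemma 1(ii) gives $J^{\pi'}_{\min}\le V$, and we conclude in the same way.

For the last claim, repeat the first argument with $V=J_S^\pi$ and $D_V(M,\gamma_S(M),\cdot)$. It yields $\pi^S$ for which this drift is nonpositive on all of $\mathcal P(M)$, and Lemma 1(ii) applies. ∎

A supervisor is *minimax* if it minimizes $\sup_\sigma J_S^\sigma(M_0)$.

**Theorem 1** (maximally permissive minimax supervisor). *Under Assumption B, the solutions $U$ and $L$ of Eq. (4) are unique, and*
$$U=\min_S\sup_\sigma J_S^\sigma,\qquad L=\min_\sigma J^\sigma_{\min}.$$
*The first minimum is attained by $S_U$, which is proper, and the second by a stationary proposer $\pi^L$. Every minimax state-feedback $S$ satisfies $\gamma_S(M)\subseteq\gamma_U(M)$ at each nonterminal marking that it reaches.*

*Proof.* Let $U$ be any solution, and let $\pi$ attain its maxima. By Proposition 1, $U=J^\pi_{\min}$ and $S_U$ is proper. Lemma 1(ii) gives $J^\sigma_{S_U}\le U$ for all $\sigma$. This proves the formula for $U$, and hence uniqueness. A minimax $S$ has $J_S^\pi(M_0)=U(M_0)$, so the inclusion follows from Proposition 1.

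Likewise, any solution $L$ equals $J^{\pi^L}_{\min}$ for a $\pi^L$ that attains its minima, and Lemma 1(i) gives $L\le J_S^\sigma$ for all $S$ and $\sigma$. ∎

### C. Comparison with the informed supervisor

Theorem 1 does not say how much $S_U$ loses against an agent that is not the worst one. To bound this loss, we need the following notions.

**Definition 2.** The *depth* of $Y\subseteq K\setminus\mathcal F$ is the largest number of distinct markings of $Y$ that one firing sequence inside $K\setminus\mathcal F$ visits. A marking is a *race* if $0<\mu(M)<1$, and the *race depth* is the depth of the set of races. A marking is *uncertain* if $\mu(M)<1$ and $|\mathcal P(M)|>1$. For $\mu(M)<1$, its *setback* is
$$\operatorname{sb}(M)=\frac{\mu(M)}{1-\mu(M)}\big(\mathbb E_\rho[L]-L(M)\big).$$
Let $d$ be the depth of the set of uncertain markings. For $\omega\ge0$, let $r(\omega)$ be the depth of the set of uncertain markings with setback above $\omega$.

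The setback is the expected progress that the environment undoes per call. It vanishes when $\mu(M)=0$, so $r(\omega)$ never exceeds the race depth. If the agent waits whenever an uncontrollable transition is enabled, the race depth is zero.

**Lemma 3.** *Let Assumption B hold, and let $S$ be a state-feedback supervisor, with $S$ proper or $c>0$. Let $Y$ have depth at most $r$, let $\pi^0$ be stationary in $\mathcal P$, and let $V\ge g$ on $\mathcal F$. Suppose that:*

- *outside $Y$, the drift of $V$ under $S$ is nonpositive for all $p\in\mathcal P(M)$;*
- *on $Y$, it is nonpositive for $\pi^0(\cdot\mid M)$, and $\operatorname{odds}(\pi^0(\cdot\mid M),p)\le k$ for all $p\in\mathcal P(M)$.*

*Then $S$ is proper and $J_S^\sigma\le k^rV$ for all $\sigma$.*

*Proof.* By Lemma 1(ii), $J_S^{\pi^0}$ is finite, so $S$ is proper. Let $\pi$ equal $\pi^0$ on $Y$ and $\pi^S$ elsewhere. Then $J_S^\pi\le V$ by the same lemma. By Lemma 2, it suffices to prove $J_S^{\pi^S}\le k^rJ_S^\pi$.

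Order $Y$ by reachability inside $K\setminus\mathcal F$, and order mutually reachable markings by a fixed numbering. Each chain of this partial order is visited by one firing sequence and has at most $r$ elements. Grouping by height splits $Y$ into at most $r$ layers, within which no marking reaches another. We replace $\pi^0$ by $\pi^S$ one layer at a time, and show that each step multiplies all costs by at most $k$.

Let $M$ lie in the layer. For each outcome $z$ of a round at $M$, let $w_z$ be its probability. Given $z$, let $f_z$ be the expected cost until the run returns to $M$ or ends, including this round and any terminal cost. Let $e_z$ be the probability that it ends first. The cost from $M$ is
$$\sum_zw_zf_z\Big/\sum_zw_ze_z.$$
The nonnegative numbers $f_z$ and $e_z$ do not depend on the proposer on the layer. The replacement multiplies the weight of each proposal by a number in some interval $[\alpha,k\alpha]$. It multiplies the weight of each environment move by $1$, which lies in the same interval by Eq. (3). The quotient therefore grows by at most $k$.

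From a marking outside the layer, decompose the run at its first visit to the layer. The cost is an affine function of the costs on the layer, with nonnegative coefficients that do not change. It also grows by at most $k$. ∎

**Theorem 2** (cost relative to the informed optimum). *Let Assumption B hold, and let $\mathcal P$ have spread at most $\kappa$.*

*(i) Let $c>0$, $\omega\ge0$ and $(\kappa-1)\omega<c$, and put*
$$R=\frac{c+\kappa-1}{c-(\kappa-1)\omega}.\tag{5}$$
*Then $S_{RL}$ is proper, and for both $S=S_U$ and $S=S_{RL}$,*
$$J_S^\sigma\le\kappa^{r(\omega)}R\,L\le\kappa^{r(\omega)}R\,J^\sigma_{\min}\qquad\text{for every }\sigma.$$
*In particular, the factor is at most $\kappa^r(1+(\kappa-1)/c)$ for race depth $r$ and $\omega=0$.*

*(ii) For every $c\in[0,1]$ and every $\sigma$, we have $J^\sigma_{S_U}\le\kappa^dJ^\sigma_{\min}$.*

*Proof.* (i) We apply Lemma 3 to $S_{RL}$, with $V=RL$, $\pi^0=\pi^L$, and $Y$ the set of uncertain markings with setback above $\omega$. Since $R\ge1$ and $g\ge0$, we have $RL\ge g$ on $\mathcal F$.

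We first claim that every proposal satisfies
$$\delta_{RL}(u)\le R\,\delta_L(u)-(R-1)c.\tag{6}$$
If $\delta_L(u)=1$, the right-hand side is at least $1$. Otherwise, it equals $c+RL(M_u)-RL(M)$. In both cases, the claim follows from the definition of $\delta_{RL}$.

Eq. (6) gives $D_{RL}(M,\pi^L)\le R\,D_L(M,\pi^L)=0$. This settles the markings of $Y$ and those that are not uncertain.

Now let $M\notin Y$ be uncertain and $p\in\mathcal P(M)$. The equation $D_L(M,\pi^L)=0$ says that $\sum_u\pi^L(u)\delta_L(u)=-\operatorname{sb}(M)$. By Eq. (3), $p-\pi^L/\kappa$ is nonnegative and has mass $1-1/\kappa$. Since a proposal can always be refused, $\delta_{RL}\le1$. Hence
$$\kappa\sum_up(u)\delta_{RL}(u)\le\sum_u\pi^L(u)\delta_{RL}(u)+\kappa-1\le-R\operatorname{sb}(M)-(R-1)c+\kappa-1.$$
Adding the environment term of Eq. (2), we obtain
$$\frac{\kappa\,D_{RL}(M,p)}{1-\mu(M)}\le(\kappa-1)\big(R\operatorname{sb}(M)+1\big)-(R-1)c.$$
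The right-hand side is at most $(\kappa-1)(R\omega+1)-(R-1)c$, which is zero by Eq. (5).

Lemma 3 gives $J^\sigma_{S_{RL}}\le\kappa^{r(\omega)}RL$. By Theorem 1, the same bound holds for $U$, hence for $J^\sigma_{S_U}$, and $L\le J^\sigma_{\min}$.

(ii) Apply Lemma 3 to $S_L$, which is proper by Proposition 1, with $V=L$, $\pi^0=\pi^L$, and $Y$ the set of all uncertain markings. Then use Theorem 1 as before. ∎

The supervisor $S_{RL}$ admits $t\in A(M)$ exactly when
$$L(M_t)\le L(M)+(1-c)/R.$$
It is thus the rule of [1] for the most favorable proposer, with the slack $1-c$ divided by $R$.

**Remark 1.** By Lemma 1(i), $L$ is the greatest $V$ with $V=g$ on $\mathcal F$ and $D_V(M,p)\ge0$ for all $M$ and $p\in\mathcal P(M)$. Each $\delta_V(u)$ is a minimum of at most two affine functions of $V$. For finite sets $\mathcal P(M)$, one linear program of polynomial size therefore gives $L$. For polytopes given by inequalities, the same holds after dualizing the minimum over $p$. With rational data, $S_{RL}$ is thus computed in time polynomial in the size of the reachability graph and the data.

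### D. Sharpness

The nets below carry one mark, so they are described by their graphs of markings. They have no forbidden markings, and $g=0$.

A *toll* of cost $x>c$ is a marking with $\mu=0$ and one outgoing transition. The agent proposes it with probability $1/(x+1-c)$ and proposes $\perp$ otherwise. The least expected cost of passing the toll is $x$.

Put $b=1$ if $c<1$, and $b=0$ if $c=1$. A *ladder* has rungs $i=n,\dots,N$ and an exit marking, and is entered at rung $n$. It has parameters $s\ge0$, $h>0$ and $\theta\in(s+b,n)$. At a rung $i<N$:

- with probability $\mu=s/(1+s)$, the environment moves to rung $i+1$ (this transition is absent if $s=0$);
- at a call, the agent proposes *exit* with probability $p_i=\theta/(i+b)$, and otherwise proposes *slip*, which leads to rung $i+b$.

Rung $N$ is a toll of cost $hN$ that leads to the exit. Let $Z_S$ be the probability under $S$ of reaching rung $N$ before any proposal of *exit*. Let $Z$ be its value when everything is admitted.

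**Lemma 4.** *Let $c>0$ and $v=c/(\theta-s-b)$.*

*(i) We have $Z_S\le Z$, and $NZ\to0$ as $N\to\infty$.*

*(ii) If everything is admitted, reaching the exit costs $vn+(h-v)NZ$.*

*(iii) If $bv\le1-c$, it costs at least $vn+(h-v)NZ_S$ under every $S$.*

*Proof.* At rung $i$, the conditional probability of moving up before *exit* is proposed is at most
$$\frac{s+b(1-p_i)}{s+b(1-p_i)+p_i},$$
with equality if everything is admitted. If $s+b=0$, this is zero. Otherwise, it equals $1-\theta/((s+b)i)+O(i^{-2})$, so $Z=O(N^{-\theta/(s+b)})$. This proves (i).

Let $V(i)=v'i$, with $V=0$ at the exit. If everything is admitted, the drift at $i<N$ is
$$(1-\mu)\big[sv'+c+(1-p_i)v'(i+b)-v'i\big]=(1-\mu)\big[c-v'(\theta-s-b)\big].\tag{7}$$
It vanishes for $v'=v$. Stopping at the exit or at rung $N$ gives (ii).

For (iii), stop at rung $N$ or at the first proposal of *exit*, and treat that proposal as admitted. This can only lower the cost. Since $c+bv\le1$, refusing *slip* does not decrease the drift. The expected cost until the stop is thus at least $vn-vNZ_S$, and the toll adds at least $hNZ_S$. ∎

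We next assemble ladders into a net. A *gate* is a marking with $\mu=1/2$ at which the environment sends the mark back to rung $n$. The agent proposes *pass* with probability $\eta$ and $\perp$ otherwise. A visit to a gate ends with *pass* with probability at most $q=\eta/(1+\eta)$. If *pass* is admitted, equality holds and the visit takes at most one call on average.

A *branch* is a ladder followed by $r$ gates and a terminal marking. At $M_0$, we let $\mu=0$, and the agent proposes uniformly among $m$ transitions that enter $m$ disjoint branches. The stationary proposer $\pi^j$ uses *good* parameters $(\theta^+,\eta^+)$ in branch $j$ and *bad* parameters $(\theta^-,\eta^-)$ in the others. Assumption B holds. Let $v^\pm$ and $q^\pm$ be the corresponding values of $v$ and $q$.

Suppose that the good ladder costs $x^+$ when everything is admitted, and that each traversal of a bad ladder costs at least $x^-$ under $S$ in conditional expectation. An informed supervisor waits for branch $j$, so $J^{\pi^j}_{\min}(M_0)\le m+(x^++r)/(q^+)^r$.

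Until a branch is entered, the behavior of $S$ does not depend on $j$. For some $j$, it therefore enters branch $j$ with probability at most $1/m$. Never entering a branch has infinite cost, and a bad branch needs at least $(q^-)^{-r}$ traversals on average. For this $j$,
$$\frac{J_S^{\pi^j}(M_0)}{J_{\min}^{\pi^j}(M_0)}\ge\frac{(1-1/m)\,x^-/(q^-)^r}{m+(x^++r)/(q^+)^r}.\tag{8}$$
In our applications, Lemma 4 gives $x^\pm\to v^\pm n$ as $N\to\infty$. Next let $n\to\infty$, and then let $m\to\infty$ and $\eta^\pm\to0$ at a fixed ratio. The right-hand side of Eq. (8) tends to
$$(\eta^+/\eta^-)^r\,v^-/v^+.\tag{9}$$
In these limits, the odds between good and bad distributions tend uniformly to $\theta^+/\theta^-$ on the rungs below $N$, and to $\eta^+/\eta^-$ at the gates.

**Theorem 3** (no supervisor does better). *Let $\kappa>1$. In each case below, there are a net and a family of spread at most $\kappa$, satisfying Assumption B, on which every supervisor $S$ has $J_S^\pi(M_0)>C\,J^\pi_{\min}(M_0)$ for some stationary $\pi$ in the family.*

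*(i) Let $c>0$, $\omega\ge0$ and $r\in\mathbb N$. Let $C<\kappa^rR$ if $(\kappa-1)\omega<c$, and let $C$ be arbitrary otherwise. The net has $r(\omega)\le r$, and has race depth $r$ if $\omega=0$.*

*(ii) Let $c=0$, $d\ge1$ and $C<\kappa^d$. The net has no uncontrollable transitions, and its uncertain markings have depth $d$.*

*Proof.* (i) Take $k\in(1,\kappa)$ with $(k-1)\omega<c$, and let $R_k$ be Eq. (5) with $k$ in place of $\kappa$. Put $v^-=1-c$ if $c<1$, and $v^-=1$ if $c=1$, so that $bv^-=1-c$. Set
$$h=v^+=v^-/R_k,\qquad s=\omega/v^+,\qquad\theta^\pm=s+b+c/v^\pm,\qquad\eta^+=k\eta^-.$$
Then $v^-\theta^-=R_k\omega+1$ and $v^-\theta^+=R_k\omega+1+(R_k-1)c$. By Eq. (5), $\theta^+=k\theta^-$. Let $\mathcal P(M)$ consist of the good and the bad distribution. Its spread is at most $\kappa$ for large $n$ and small $\eta^\pm$.

We check the setbacks. Let $e$ be the exit of a ladder. On this ladder, $L$ is the unique solution of the second system in Eq. (4) with $e$ treated as terminal at cost $L(e)$. The function $L(e)+v^+i$ solves this system. Indeed, its threshold pattern admits everything, its drift at the toll is zero, and its drift in Eq. (7) is zero for $\theta^+$ and positive for $\theta^-$. Each rung below $N$ thus has setback $sv^+=\omega$. Only gates can have a larger setback, so $r(\omega)\le r$. If $\omega=0$, the gates are the only races.

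Lemma 4(iii) applies to the bad ladder, and Eq. (9) equals $k^rR_k$. It remains to increase $k$ to $\min\{\kappa,1+c/\omega\}$, where $c/0=\infty$. The limit is $\kappa^rR$ if $(\kappa-1)\omega<c$, and infinite otherwise.

(ii) Let each branch be a toll followed by $d-1$ gates. The gates now have $\mu=0$, and the agent proposes either *pass* or a controllable *reset* to the toll. In a good branch, the toll costs $x=\eta^{d-3/2}$, and the odds of *pass* against *reset* are $\eta$. In a bad branch, these numbers are $\kappa x$ and $\eta/\kappa$. The spread is $\kappa$.

As $\eta\to0$, admitting everything in a good branch costs $x(1+1/\eta)^{d-1}\sim\eta^{-1/2}$. In a bad branch, some proper state-feedback supervisor is optimal. If it refuses a *reset*, it pays at least $\kappa/\eta$. Otherwise, it pays $\kappa x(1+\kappa/\eta)^{d-1}\sim\kappa^d\eta^{-1/2}$. The argument for Eq. (8) gives a lower bound that tends to $(1-1/m)\kappa^d$, and we take $m$ large. ∎

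Theorem 3 shows that both constants in Theorem 2 are exact, and that the condition $(\kappa-1)\omega<c$ cannot be weakened.

## V. Supervisors Built from One Model

We now fix a stationary model $\hat\pi$ satisfying Assumption B, and write $J=J^{\hat\pi}_{\min}$. The supervisor of [1] is $S_J$. A proposer is *$\lambda$-close* if it always chooses $p$ with $\operatorname{odds}(\hat\pi(\cdot\mid M),p)\le\lambda$. We first determine the loss of $S_J$, and then treat an unknown $\lambda$.

### A. The cost of trusting the model

The $\lambda$-close distributions form polytopes that satisfy B1 and have spread at most $\lambda^2$. For $c>0$ and race depth at most $r$, the best factor achievable with knowledge of $\lambda$ is exactly
$$\lambda^{2r}\big(1+(\lambda^2-1)/c\big).\tag{10}$$
The upper bound is Theorem 2. For the lower bound, use Theorem 3(i) with $\omega=0$ and $\kappa=\lambda^2$. At each uncertain marking, its two distributions have two outcomes, and both are $\lambda$-close to the one whose odds are their geometric mean.

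**Theorem 4.** *Let $c>0$, $\lambda>1$ and $r\in\mathbb N$. Let $C$ be the least constant such that $J^\sigma_{S_J}\le C\,J^\sigma_{\min}$ for all nets of race depth at most $r$, all models satisfying Assumption B, and all $\lambda$-close $\sigma$. Then*
$$C=\lambda^{2r+1}\,\frac{c+\lambda-1}{1-\lambda(1-c)}\quad\text{if }\lambda(1-c)<1,\qquad C=\infty\quad\text{otherwise}.$$
*The lower bounds hold already for stationary proposers.*

*Proof.* (Upper bound) Let $\pi^L$ be given by Theorem 1 for the $\lambda$-close family. The family $\{\hat\pi(\cdot\mid M),\pi^L(\cdot\mid M)\}$ has spread at most $\lambda$, and its function $L$ is at most $J^{\pi^L}_{\min}\le J^\sigma_{\min}$. Theorem 2(i) for this family, with $\omega=0$ and the proposer $\hat\pi$, gives
$$J\le\lambda^r\,\frac{c+\lambda-1}{c}\,J^\sigma_{\min}.\tag{11}$$
This holds for every $\lambda\ge1$.

Now let $\lambda(1-c)<1$ and $a=\lambda c/(1-\lambda(1-c))\ge1$. Under $S_J$, the cost of a proposal $u$ plus the change of $aJ$ is at most $a\,\delta_J(u)-(a-1)c$. Equality holds if $u$ is admitted, and the bound is at least $1$ if $u$ is refused. Hence the drift of $aJ$ is nonpositive under $\hat\pi$.

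At a marking with $\mu=0$, we have $\sum_u\hat\pi(u)\delta_J(u)=0$. By Eq. (3) and $\delta_J\le1$, every $\lambda$-close $p$ has $\sum_up(u)\delta_J(u)\le1-1/\lambda$. The drift is then at most $a(1-1/\lambda)-(a-1)c=0$. Lemma 3, with $Y$ the set of races, gives $J^\sigma_{S_J}\le\lambda^raJ$. Together with Eq. (11), this is the claimed bound.

(Lower bound) Use the net of Section IV-D with $s=0$. Put $v=1-c$ if $c<1$, and $v=1$ if $c=1$. The model uses $h=v$, $\theta=1/v=b+c/v$ and one value $\eta$ in all branches. By Eq. (7), $J(i)=J(e)+vi$ on a ladder with exit $e$, so $S_J$ admits *slip* and *exit*. By properness and symmetry, it admits all other transitions as well.

Take $k\in(1,\lambda)$ with $k(1-c)<1$, and set $\theta^\pm=k^{\pm1}\theta$ and $\eta^\pm=k^{\pm1}\eta$. Then $\theta^->b$, and each $\pi^j$ is $\lambda$-close for large $n$ and small $\eta$. Lemma 4(ii) applies to both ladders, and Eq. (9) equals
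$$k^{2r}\,\frac{\theta^+-b}{\theta^--b}=k^{2r+1}\,\frac{c+k-1}{1-k(1-c)}.$$
Increasing $k$ to $\min\{\lambda,1/(1-c)\}$ completes the proof. ∎

For $c=1$, both Theorem 4 and Eq. (10) give $\lambda^{2r+2}$. The supervisor of [1] then has the optimal factor for every $\lambda$. For $c<1$ and $\lambda>1$, its factor is strictly larger than Eq. (10), since
$$\lambda c(c+\lambda-1)-(c+\lambda^2-1)\big(1-\lambda(1-c)\big)=(1-c)(\lambda-1)^2(\lambda+1).$$

### B. An error of unknown size

For $c<1$, the rule $S_J$ fails because it admits arbitrarily many small increases of $J$. We limit their accumulated effect with one register.

Let $0<c<1$ and $\varepsilon\in(0,1)$, and put
$$\beta=\frac{1-c}{c},\qquad\bar\ell=\max\{1,(2\beta/\varepsilon)^\beta\},\qquad H=J+1.$$
The supervisor $S^\varepsilon$ stores a number $\ell$, initially $1$. For $t\in\gamma_J(M)$, let
$$\ell_t=\ell\cdot\max\{1,H(M_t)/H(M)\}.$$
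It admits exactly those $t\in\gamma_J(M)$ with $\ell_t\le\bar\ell$, and replaces $\ell$ by $\ell_t$ when $t$ fires. Its definition does not involve $\lambda$.

**Theorem 5.** *Let $0<c<1$.*

*(i) On every net without races and for every model satisfying Assumption B,*
$$J^{\hat\pi}_{S^\varepsilon}\le(1+\varepsilon)J,\qquad J^\sigma_{S^\varepsilon}\le\frac{2\bar\ell}{c^3}\,\lambda^2J^\sigma_{\min},$$
*for all $\lambda\ge1$ and all $\lambda$-close $\sigma$.*

*(ii) Let $\varepsilon<1/8$ and $\lambda\ge\ln(1/\varepsilon)$. There are a net without uncontrollable transitions, a model satisfying Assumption B, and a $\lambda$-close stationary $\pi$ such that every supervisor with $J_S^{\hat\pi}(M_0)\le(1+\varepsilon)J(M_0)$ has*
$$J_S^\pi(M_0)\ge\frac{e^{-2/c}}{24}\,(8\varepsilon)^{-\beta}\lambda^2J^\pi_{\min}(M_0).$$

*Proof.* (i) We first bound the cost under a $\lambda$-close proposer. Define
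$$V(M,\ell)=\frac\lambda c\Big(\frac{\bar\ell\,H(M)}{\ell}-1\Big).$$
Since $1\le\ell\le\bar\ell$, this function is bounded and at least $g$ on $\mathcal F$. Where $\mu=1$, its drift is zero, because $\mathbb E_\rho[J]=J(M)$.

Where $\mu=0$, let $y_u=\max\{0,J(M)-J(M_u)\}$ for $u\in A(M)$, and $y_u=0$ otherwise. Every $u$ with $y_u>0$ is admitted and lowers $H/\ell$ by $y_u/\ell$. All other proposals leave $H/\ell$ unchanged. From $\delta_J(u)\ge c-y_u$, we get $\sum_u\hat\pi(u)y_u\ge c$. Eq. (3) then gives $\sum_up(u)y_u\ge c/\lambda$. Thus $V$ falls by at least $1$ in expectation, and its drift is nonpositive. By Lemma 1(ii), the cost from $(M,\ell)$ is at most $V(M,\ell)$.

At the first call, $\ell=1$ and $J(M)\ge c$, so $V(M,1)\le2\lambda\bar\ell J(M)/c^2$. Before that call, rounds are free and $J$ is a bounded martingale. A run that ends without a call costs $g=J$. Therefore, $J^\sigma_{S^\varepsilon}\le2\lambda\bar\ell J/c^2$. Eq. (11) with $r=0$ gives $J\le(\lambda/c)J^\sigma_{\min}$, which proves the second inequality.

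For the first inequality, run $S_J$ against $\hat\pi$ and update $\ell$ without any cap. If an admitted $t$ increases $J$, the increase is at most $1-c$. Hence
$$\frac1\beta\ln\frac{H(M_t)}{H(M)}\le\frac{c}{H(M)}\le\frac{c}{c+J(M_t)}\le\ln\frac{c+J(M_t)}{J(M_t)}.$$
In all other rounds, $\ell$ is unchanged. The new value of $\ell^{1/\beta}J$ is thus always at most the old $\ell^{1/\beta}$ times the sum of the round's cost and the new $J$. Since $J$ has zero drift, $\ell^{1/\beta}J$ is a nonnegative supermartingale.

Let $E$ be the event that $\ell$ ever exceeds $\bar\ell$, and let $M'$ be the marking reached when this first happens. For a run started at $M^0$, optional stopping gives
$$\mathbb E[J(M')\mathbf 1_E]\le\bar\ell^{-1/\beta}J(M^0).\tag{12}$$
Couple $S^\varepsilon$ with $S_J$. They agree until the call, made at some $(M,\ell)$, that would lead to $M'$. From this call on, $S_J$ pays $c+J(M')$ in expectation. The supervisor $S^\varepsilon$ refuses the call. Since $\bar\ell H(M)/\ell<H(M')$, the bound $V$ with $\lambda=1$ shows that it pays at most $1+J(M')/c$.

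The difference is at most $\beta(c+J(M'))\le2\beta J(M')$, because $J(M')>J(M)\ge c$. By Eq. (12), the total excess is at most $2\beta\bar\ell^{-1/\beta}J(M^0)\le\varepsilon J(M^0)$.

(ii) Put $v=1-c$. The model has a ladder with $s=0$, $\theta=1/v$, $h=v/2$ and $N=\lceil(8\varepsilon)^{-\beta}n\rceil$, and a separate toll of cost $vn$. Both lead to $\mathcal F$. At $M_0$, the agent proposes entering either one with probability $1/2$. As $n\to\infty$,
$$Z=\prod_{i=n}^{N-1}\Big(1-\frac{\theta}{i+1}\Big)\to(8\varepsilon)^{1/c},\qquad\frac{NZ}{n}\to8\varepsilon.$$
Measure $Z_S$ from $M_0$. Lemma 4 gives
$$J(M_0)\le2+vn-vNZ/2,\qquad J_S^{\hat\pi}(M_0)\ge vn-vNZ_S/2.$$
The hypothesis on $S$ therefore implies $vN(Z-Z_S)/2\le2+\varepsilon(2+vn)$. The right-hand side is $(1/4+o(1))\,vNZ/2$, so $Z_S\ge Z/2$ for large $n$.

Define $\pi$ by three changes to the model. Each probability $1-p_i$ of *slip* becomes $(1-p_i)^{2/\lambda}$. The proposal probability at rung $N$ is multiplied by $2/\lambda$, and that at the separate toll by $\lambda/2$. Here $\lambda>2$, and the odds at all changed markings tend uniformly to $\lambda/2$. Thus $\pi$ is $\lambda$-close for large $n$.

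Consider a history that reaches rung $N$ with no proposal of *exit*. Let $\zeta$ be the product of the model probabilities of its *slip* proposals. Each rung below $N$ contributes at least one factor, so $\zeta\le Z$. The likelihood ratio of this history under $\pi$ and $\hat\pi$ is $\zeta^{2/\lambda-1}\ge Z^{2/\lambda-1}$. For large $n$, rung $N$ is therefore reached under $\pi$ with probability at least
$$Z_SZ^{2/\lambda-1}\ge\tfrac12Z^{2/\lambda}\ge\tfrac12\varepsilon^{2/(c\lambda)}\ge\tfrac12e^{-2/c}.$$
Its toll now costs at least $\lambda vN/4$, so $J_S^\pi(M_0)\ge e^{-2/c}\lambda vN/8$. An informed supervisor can take the separate toll, which gives $J^\pi_{\min}(M_0)\le2+2(vn+1)/\lambda\le3vn/\lambda$ for large $n$. Dividing the two bounds proves the claim. ∎

## VI. Example: The Autonomous Release Agent

We apply Theorem 2 to the two-phase release net of [1], with the environment specified there. The agent proposes at rate $1$ and waits where no controllable transition is enabled. A freeze begins at rate $0.02$ and ends at rate $0.2$. Every marking at which the agent proposes is therefore a race, and the race depth is $16$.

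Let $\mathcal P$ satisfy B1 and have spread at most $\kappa$. Suppose that, before the approval, $\mathcal P(M)$ does not depend on the freeze state. An approved release waits for the end of a freeze at no cost. By uniqueness in Theorem 1, $L$ is then independent of the freeze state until the rollout starts, so all setbacks up to that point are zero.

Three races remain. At a staged rollout during a freeze, every proposal is refused, and Eq. (4) gives setback $-1$. Hence a freeze raises $L$ at a staged rollout by $1/0.2=5$. At a staged rollout without a freeze, the setback is therefore $0.02\cdot5=0.1$. Only the third race, a rollout in flight during a freeze, can have a larger setback. Thus $r(0.1)\le1$.

For $\kappa<1+10c$, Theorem 2 gives
$$J^\sigma_{S_U}\le\kappa\,\frac{c+\kappa-1}{c-(\kappa-1)/10}\,J^\sigma_{\min}$$
for every history-dependent proposer in $\mathcal P$. For $c=1$ and $\kappa=2$, this factor is $40/9$. If every race is uncertain, the row-by-row bound $\kappa^d$ gives $2^{16}$.

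## VII. Conclusion

We have extended the least-intrusive threshold rule of Gu and Zhu to history-dependent proposers with bounded odds variation, and determined the exact worst-case cost of not knowing the proposer. For a positive admission cost, the exponent in this bound counts only harmful races. The original rule has the optimal factor when all calls cost the same, but has no finite factor once $\lambda(1-c)\ge1$. Without races and for $0<c<1$, one register removes this failure at an arbitrarily small loss on the exact model. All results assume a known environment and a fully observed marking. Partial observation, and the tradeoff of Theorem 5 in the presence of races, remain open.
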